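# A short convergence proof for supermemory gradient methods for monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the global convergence theorem of Ou and Liu for two supermemory gradient projection algorithms. The mapping is assumed to be continuous and monotone on $R^n$, with a zero in the closed convex feasible set. No Lipschitz condition is used. The observation that makes the line search finite, applied at a cluster point of the iterates and directions, also shows that this point is a solution. The customary second analysis of the line search, based on the last rejected step, is therefore unnecessary. An example shows that the stepsize bound in the original proof can fail when the mapping is Lipschitz only on the feasible set.

**Keywords** Monotone equations · Supermemory gradient method · Hyperplane projection · Backtracking · Global convergence

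**Mathematics Subject Classification** 90C30 · 65K05 · 65H10

## 1 Introduction

Let $X\subset R^n$ be nonempty, closed and convex. We study the constrained equation

$$F(x)=0,\quad x\in X, \tag{1.1}$$

where $F:R^n\to R^n$ is continuous and satisfies the monotonicity condition

$$(F(x)-F(y))^T(x-y)\ge 0,\quad \forall x,y\in R^n. \tag{1.2}$$

We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm and $F_k$ for $F(x_k)$.

Such equations occur in reformulations of variational inequalities (Zhao and Li 2001) and in sparse signal recovery (Xiao and Zhu 2013). Many methods for them descend from the hyperplane projection method of Solodov and Svaiter (1998), which Wang et al. (2007) adapted to convex constraints. Matrix-free versions use spectral gradient directions (Yu et al. 2009) or conjugate gradient directions (Xiao and Zhu 2013). General frameworks are given by Gonçalves and Menezes (2021) and Ou and Li (2023).

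Ou and Liu (2017) introduced two versions whose directions remember several earlier steps. Their main result, Theorem 3.5, concerns the first version. It states that if $X^*\neq\emptyset$ and $F$ is Lipschitz on $X$, then $\liminf_k\|F_k\|=0$ and the iterates converge to a solution. Their Theorem 4.3 says the same of the second version.

There are two standard ways to prove such a theorem. Both show that the iterates approach every solution monotonically, and then examine the last step rejected by the line search. The first way, taken by Ou and Liu, derives a lower bound on the stepsize from a Lipschitz constant. This needs Lipschitz continuity at trial points, which may lie outside $X$, and Sect. 5 shows that the bound can fail under the stated hypotheses. The second way goes back to Solodov and Svaiter and needs only continuity: it shows that the stepsizes would have to vanish, and passes to the limit in the rejected inequality. The shortest versions we know are in Jin et al. (2024, Theorem 4.1) and Hamiss et al. (2026, Theorem 1), for related algorithms. Either way, the line search must be analyzed twice, once for its termination and once for convergence.

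Here it is analyzed once. At a descent pair $(x,d)$, some trial step passes the test strictly, so the same step passes at all nearby pairs. At an iterate, this gives termination. At a cluster point, it gives convergence. We obtain both theorems of Ou and Liu assuming only continuity, (1.2) and $X^*\ne\emptyset$.

The underlying principle is classical. Locally uniform progress near a nonsolution is the basis of the algorithm models of Polak (1971), and Sun (1996) uses stepsize bounds of this kind for continuous projection equations. Lemma 3.2 below is the standard estimate of Solodov and Svaiter. That the Lipschitz condition can be dropped for methods of this type is also known. The contribution of this paper is the shorter argument, together with the example.

Section 2 describes the first algorithm and Sect. 3 proves its convergence. Section 4 treats the second algorithm. The example is in Sect. 5, and Sect. 6 concludes.

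## 2 Supermemory gradient algorithm

Fix an integer $m\ge1$ and $\rho\in(0,1)$. The first direction of Ou and Liu (2017) is

$$d_k=\begin{cases}-F_k, & k\le m,\\[1mm] -F_k+\rho\|F_k\|\,\dfrac{\sum_{i=1}^m d_{k-i}}{\sum_{i=1}^m\|d_{k-i}\|}, & k>m.\end{cases} \tag{2.1}$$

Let $P_X$ denote the Euclidean projection onto $X$. The only property of it that we need is

$$\|P_X[x]-P_X[y]\|\le\|x-y\|,\quad\forall x,y\in R^n. \tag{2.2}$$

For $\sigma>0$ and $\beta\in(0,1)$, let $T=\{1,\beta,\beta^2,\dots\}$ be the set of trial steps, and put

$$\varphi(x,d,t)=-F(x+td)^Td-\sigma t\,\|F(x+td)\|\,\|d\|^2. \tag{2.3}$$

**Algorithm 2.1**

**Step 0** Choose $x_0\in X$ and the parameters $m,\rho,\sigma,\beta$. Put $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Form $d_k$ by (2.1).

**Step 3** Let $\alpha_k$ be the largest $t\in T$ for which

$$\varphi(x_k,d_k,t)\ge0\quad\text{and}\quad F(x_k+td_k)\ne0, \tag{2.4}$$

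and put $z_k=x_k+\alpha_kd_k$.

**Step 4** With $u_k=F(z_k)/\|F(z_k)\|$ and $h_k=u_k^T(x_k-z_k)$, put

$$x_{k+1}=P_X[x_k-h_ku_k]. \tag{2.5}$$

**Step 5** Increase $k$ by one and return to Step 1.

**Remark 2.1** Ou and Liu impose only the first condition in (2.4). Their update is then undefined if $F(z_k)=0$, and $z_k$ need not be a solution in that case. For instance, $F(x)=2\max\{x,0\}$, $X=[0,\infty)$ and $x_0=1$ give $z_0=-1$. Whenever their update is defined, the two rules select the same step. Thus every infinite sequence generated by their algorithm is also generated by Algorithm 2.1.

**Remark 2.2** The original restrictions $\rho<\frac12$ and $\sigma<1$ will not be needed. We use the stopping tolerance zero. Since we prove $F_k\to0$, any positive tolerance is met after finitely many iterations.

The quotient in (2.1) has norm at most one, so

$$\|d_k+F_k\|\le\rho\|F_k\|. \tag{2.6}$$

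The Cauchy–Schwarz and triangle inequalities now give

$$-F_k^Td_k\ge(1-\rho)\|F_k\|^2,\qquad \|d_k\|\le2\max_{j\le k}\|F_j\|. \tag{2.7}$$

In particular, $d_k\neq0$ when $F_k\ne0$, so by induction the denominator in (2.1) is positive. The next section uses nothing about the directions except (2.7).

## 3 Convergence analysis

Besides continuity and monotonicity of $F$, we make one assumption.

**A1** $X^*\ne\emptyset$.

**Lemma 3.1** *If $F(\bar x)^T\bar d<0$, then there is a step $t\in T$ such that $\varphi(x,d,t)>0$ for all $(x,d)$ near $(\bar x,\bar d)$.*

*Proof* The function $\varphi$ is continuous and $\varphi(\bar x,\bar d,0)=-F(\bar x)^T\bar d>0$. Hence $\varphi$ is positive on a neighborhood of $(\bar x,\bar d,0)$. Take any sufficiently small $t\in T$. ∎

The inequality $\varphi(x,d,t)>0$ forces $F(x+td)\neq0$, so such a step meets both conditions in (2.4). Taking $(\bar x,\bar d)=(x_k,d_k)$ and using (2.7), we see that Step 3 is well defined.

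**Lemma 3.2** *For every $x^*\in X^*$, the iterates of Algorithm 2.1 satisfy*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\sigma^2\|\alpha_kd_k\|^4. \tag{3.1}$$

*Proof* Multiplying $\varphi(x_k,d_k,\alpha_k)\ge0$ by $\alpha_k/\|F(z_k)\|$ gives $h_k\ge\sigma\|\alpha_kd_k\|^2$. By monotonicity, $u_k^T(z_k-x^*)\ge0$, that is, $u_k^T(x_k-x^*)\ge h_k$. Hence, by (2.2),

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2h_ku_k^T(x_k-x^*)+h_k^2\le\|x_k-x^*\|^2-h_k^2. \qquad ∎$$

**Theorem 3.3** *Let $F$ be continuous and monotone on $R^n$, and let* A1 *hold. Then Algorithm 2.1 either stops at a solution of* (1.1)*, or generates a sequence $\{x_k\}$ that converges to a solution. In the latter case $\lim_k\|F_k\|=0$.*

*Proof* All iterates lie in $X$, so the algorithm can stop only at a solution. Suppose it does not stop. By A1 and (3.1), $\{x_k\}$ is bounded and $\alpha_kd_k\to0$. By continuity and (2.7), $\{d_k\}$ is bounded too. Choose a subsequence along which $(x_k,d_k)\to(\bar x,\bar d)$. Then $\bar x\in X$.

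If $F(\bar x)^T\bar d<0$, Lemma 3.1 gives a fixed $t>0$ with $\alpha_k\ge t$ for all large $k$ in the subsequence. Then $\alpha_kd_k\to0$ forces $\bar d=0$, which is absurd. Therefore, by (2.7),

$$0\ge-F(\bar x)^T\bar d\ge(1-\rho)\|F(\bar x)\|^2,$$

and $\bar x\in X^*$.

By (3.1) with $x^*=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing. It has a subsequence tending to zero, so $x_k\to\bar x$ and $F_k\to F(\bar x)=0$. ∎

In view of Remark 2.1, this contains Theorem 3.5 of Ou and Liu (2017).

**Remark 3.1** We compare this proof with the argument of Jin et al. (2024) and Hamiss et al. (2026), transferred to Algorithm 2.1. Both proofs need termination of the line search, the estimate (3.1), a convergent subsequence of $(x_k,d_k)$ and a final application of (3.1). The earlier argument also has to:

1. assume a uniform bound $\|F_k\|\ge\delta>0$ and derive a uniform lower bound on $\|d_k\|$;
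2. deduce that $\alpha_k\to0$, so that $\alpha_k/\beta$ is eventually a trial step that was rejected;
3. pass to the limit in the rejected inequality, with point, direction and step all varying;
4. having obtained $\liminf_k\|F_k\|=0$, extract another subsequence to find a solution.

These four steps are replaced by the first two sentences of the second paragraph of the proof above. The only price is that termination is stated on a neighborhood, which does not lengthen its proof.

Finally, monotonicity entered only in Lemma 3.2, through the inequality

$$F(z)^T(z-x^*)\ge0,\quad\forall z\in R^n,\ x^*\in X^*. \tag{3.2}$$

Theorem 3.3 therefore holds, with the same proof, when (1.2) is weakened to (3.2). This covers the extension noted by Ou and Liu at the end of their Sect. 3.

## 4 Further discussion

The second direction of Ou and Liu (2017) is $d_k=-F_k$ for $k\le m$, and

$$d_k=-\lambda_{k,0}F_k-\sum_{i=1}^m\lambda_{k,i}d_{k-i},\quad k>m, \tag{4.1}$$

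where $\rho\in(0,1)$ and

$$\lambda_{k,i}=\pm\frac{\rho}{m}\cdot\frac{\|F_k\|^2}{\|F_k\|^2+|F_k^Td_{k-i}|}\quad(1\le i\le m),\qquad \lambda_{k,0}=1-\sum_{i=1}^m|\lambda_{k,i}|.$$

The sign is plus if $F_k^Td_{k-i}\ge0$ and minus otherwise. Using this direction in Step 2 defines *Algorithm 4.1*. Remark 2.1 applies to it as well.

**Lemma 4.1** *The directions of Algorithm 4.1 satisfy* (2.7).

*Proof* The case $k\le m$ is immediate, so let $k>m$. Since $|\lambda_{k,i}|\le\rho/m$ for $i\ge1$, we have $\lambda_{k,0}\ge1-\rho$. The choice of signs gives $\lambda_{k,i}F_k^Td_{k-i}\ge0$. Hence $-F_k^Td_k\ge(1-\rho)\|F_k\|^2$.

Also, $d_k$ is a convex combination of $-F_k$ and the vectors $\pm d_{k-i}$. Induction gives $\|d_k\|\le\max_{j\le k}\|F_j\|$. ∎

**Theorem 4.2** *Under the hypotheses of Theorem 3.3, its conclusions also hold for Algorithm 4.1. Here too,* (1.2) *may be weakened to* (3.2).

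*Proof* Section 3 used the directions only through (2.7), which holds by Lemma 4.1. ∎

This contains Theorem 4.3 of Ou and Liu (2017).

## 5 A test example

One might hope to shorten the proof by using the Lipschitz hypothesis. Indeed, Lemma 3.4 of Ou and Liu (2017) asserts that if A1 holds and $F$ is Lipschitz on $X$, then

$$\alpha_k\ge\min\{1,\ \gamma\|F_k\|^2/\|d_k\|^2\} \tag{5.1}$$

for some $\gamma>0$. Together with (2.6), this would give $\inf_k\alpha_k>0$. The derivation of (5.1) applies the Lipschitz inequality at $x_k+\beta^{-1}\alpha_kd_k$. That is legitimate if $F$ is Lipschitz on all of $R^n$. Under the stated hypothesis, however, (5.1) can fail.

**Problem 1** Let $X=R\times\{0\}\subset R^2$ and, with the real cube root,

$$F(a,b)=(a-b,\ a+b^{1/3})^T.$$

This mapping is continuous. It is monotone because, for $x=(a,b)^T$ and $y=(a',b')^T$,

$$(F(x)-F(y))^T(x-y)=(a-a')^2+(b-b')\big(b^{1/3}-(b')^{1/3}\big)\ge0.$$

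On $X$ it equals $ae$, where $e=(1,1)^T$. Thus $F$ is Lipschitz on $X$, and $X^*=\{0\}$.

**Proposition 5.1** *Apply Algorithm 2.1 to Problem 1 from $x_0=(\frac14,0)^T$, with any admissible parameters. Then the algorithm does not stop, $F$ vanishes at no trial point, and $\alpha_k\to0$. In particular,* (5.1) *fails for every $\gamma>0$.*

*Proof* Write $x_k=(a_k,0)^T$. We show by induction that $0<a_k\le\frac14$.

Every $F_j$, and hence every $d_j$, is a multiple of $e$. By (2.6), $d_k=-c_ka_ke$ with $c_k\ge1-\rho$. For a trial step $t$ and $\tau=tc_ka_k>0$, we have

$$F(x_k+td_k)=(a_k,\ a_k-\tau-\tau^{1/3})^T\ne0.$$

The accepted step satisfies $-F(z_k)^Td_k\ge0$. With $\tau_k=\alpha_kc_ka_k$, this reads $\tau_k+\tau_k^{1/3}\le2a_k$, so $\tau_k\le8a_k^3$. By (2.2) and (2.5),

$$|a_{k+1}-a_k|\le h_k\le\|x_k-z_k\|=\sqrt2\,\tau_k\le8\sqrt2\,a_k^3<a_k.$$

Thus $a_{k+1}>0$, while (3.1) gives $a_{k+1}\le a_k$. This completes the induction, so the algorithm does not stop.

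Theorem 3.3 now gives $a_k\to0$, and

$$\alpha_k=\frac{\tau_k}{c_ka_k}\le\frac{8a_k^2}{1-\rho}\to0. \qquad ∎$$

Since $F$ vanishes at no trial point, this is also a run of the algorithm exactly as published. The convergence theorem of Ou and Liu is therefore true as stated, but it cannot be obtained from a uniform lower bound on the stepsize.

## 6 Conclusion

For a continuous monotone mapping on $R^n$ with a zero in $X$, every infinite sequence generated by either supermemory gradient algorithm converges to a solution. The proof uses one distance estimate, one convergent subsequence and one continuity property of the line search, which also shows that the line search terminates. It applies unchanged to any other directions satisfying (2.7).
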